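# The exact worst-case gap of the relaxation of the joint replenishment problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Solutions of the joint replenishment problem with constant demand are commonly judged against the lower bound obtained by dropping the integrality of the ordering frequencies. Power-of-two policies come within a factor $1/(\sqrt2\ln2)=1.020139\ldots$ of this bound. We show that for optimal basic-cycle policies, with a freely chosen basic cycle time, the worst-case factor is exactly $\rho=1.020003\ldots$, a constant given in closed form. The factor stays the same when empty replenishments are not charged, and even when each item may have any constant cycle time. A policy within the factor $\rho$ can be found in $O(n\log n)$ operations for $n$ items. The worst case for $n$ items is $\rho-\Theta(n^{-2})$, and we determine it exactly for $n\le5$. We also show that Goyal's lower bound on the basic cycle time raises the cost by a worst-case factor of exactly $1.025209\ldots$.

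*Keywords:* Inventory; Joint replenishment; Relaxation; Worst-case analysis; Power-of-two policies

## 1. Introduction

Items that share a major ordering cost are usually ordered at integer multiples of a basic cycle time. In the standard formulation $(P)$ the major cost is paid in every basic cycle. In the formulation $(P_c)$ of Dagpunar [1] it is paid only when something is ordered, which makes the problem much harder to handle (see Porras and Dekker [6]).

Wildeman, Frenk and Dekker [14] approach both problems through a convex relaxation $(R)$, similar to one of Hariga [3]. They prove that the optimal values satisfy $v(P)\ge v(P_c)\ge v(R)$. The distance to $v(R)$ decides whether their procedure may stop early, and it is their only quality guarantee for $(P_c)$. In 2400 random examples, $v(P)$ never exceeded $v(R)$ by more than 1.611%. It is natural to ask how large this gap can be, and whether solving $(P_c)$ exactly would reduce the worst case.

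Upper bounds follow from the theory of power-of-two policies. Jackson, Maxwell and Muckstadt [4] obtained the factor $\sqrt{9/8}$. Roundy [7] obtained $1/(\sqrt2\ln2)$ by averaging over the basic cycle time, an argument that Teo and Bertsimas [12] developed as randomised rounding. Lu and Posner [5] showed that Roundy's bounds for power-of-two rounding are tight. This leaves the gap of $(P)$ undetermined, since $(P)$ allows all integer frequencies.

Better guarantees are known when a policy is compared with an optimal policy. There are approximation schemes for basic-cycle policies [5,8], and Segev gave such schemes for arbitrary constant cycle times [9] and for dynamic policies [11]. Segev [10] also improved on power-of-two guarantees in several other settings, including evenly spaced joint orders. To our knowledge, however, Roundy's constant has remained the best general bound on $v(P)/v(R)$ and $v(P_c)/v(R)$, and neither worst case has been determined.

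In this paper we show that both worst cases equal

$$
\rho=\frac{1}{\sqrt2\,\Lambda}=1.020003\ldots,\tag{1}
$$

where

$$
\Lambda=\sqrt{\tfrac23}-\tfrac1{\sqrt2}+\tfrac12\ln3+\Bigl(1-\tfrac1{\sqrt3}\Bigr)\ln\bigl((2+\sqrt2)(\sqrt3-\sqrt2)\bigr).
$$

The gain over Roundy's constant is small, and the main point is that no more can be gained. We construct instances on which every policy with constant cycle times costs almost $\rho\,v(R)$ or more. The averaging principle behind our upper bound is Roundy's. The new ingredient is a single distribution that describes both the worst instances and, after reflection, the best way to choose the basic cycle time.

The same method settles a second question. As noted in [13,14], the lower bound of Goyal [2] on the basic cycle time may exclude every optimal solution. We determine the largest loss this can cause.

Section 2 states the problems and the main theorem, and Section 3 analyses the distribution. Section 4 proves the theorem and treats small numbers of items. Section 5 deals with Goyal's bound, Section 6 gives numerical values, and Section 7 concludes.

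## 2. Problem formulation

We use the model and notation of [14]: demand is constant, the horizon is infinite, and there are no shortages or lead times. An instance consists of the following positive data:

- $S$, the major ordering cost;
- $s_i$, the minor ordering cost of item $i$, for $i=1,\dots,n$;
- $D_i$ and $h_i$, the demand rate and the unit holding cost rate of item $i$.

Write $c(y)=\frac12(y+1/y)$. Ordering item $i$ every $t$ time units costs on average

$$
\Phi_i(t)=\frac{s_i}{t}+\frac{h_iD_i}{2}\,t=w_i\,c(x_i^*/t),
$$

where $x_i^*=\sqrt{2s_i/(h_iD_i)}$ and $w_i=\sqrt{2s_ih_iD_i}$. The standard problem is

$$
(P)\qquad\inf\Bigl\{\frac ST+\sum_{i=1}^n\Phi_i(k_iT):\ k_i\in\mathbb N,\ T>0\Bigr\}.
$$

Problem $(P_c)$ arises when $S$ is multiplied by the fraction of basic cycles in which at least one item is ordered. The relaxation $(R)$ arises from $(P)$ when $k_i\in\mathbb N$ is replaced by $k_i\ge1$.

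We also consider a wider class of policies. A *stationary policy* orders item $i$ in equal lots every $t_i$ time units, with arbitrary real $t_i>0$ and arbitrary starting times. Let $f$ be the long-run number of distinct ordering moments per unit of time. Problem $(P_s)$ is to minimise $Sf+\sum_i\Phi_i(t_i)$ over these policies. Since $f\ge1/\min_it_i$, the optimal values satisfy

$$
v(P)\ge v(P_c)\ge v(P_s)\ge v(R).\tag{2}
$$

Let $\rho_n(P)$ be the supremum of $v(P)/v(R)$ over all instances with $n$ items, and define $\rho_n(P_c)$ and $\rho_n(P_s)$ likewise.

**Theorem 1.** *For every $n\ge2$,*

$$
\rho-\frac{0.051}{(n-1)^2}\le\rho_n(P_s)\le\rho_n(P_c)\le\rho_n(P)\le\rho-\frac{0.01}{n^2}.
$$

*In particular, each of $v(P)/v(R)$, $v(P_c)/v(R)$ and $v(P_s)/v(R)$ has supremum $\rho$ over all instances.*

We need one known result, Lemma 2 of [14]. Problem $(R)$ has a unique optimal cycle time $T(R)$, the set $I_0=\{i:x_i^*<T(R)\}$ is nonempty, and

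$$
T(R)^2=\frac{2\bigl(S+\sum_{i\in I_0}s_i\bigr)}{\sum_{i\in I_0}h_iD_i}.
$$

When proving upper bounds we choose the unit of time so that $T(R)=1$. With $w_0=\sum_{i\in I_0}h_iD_i$ we then have

$$
\frac ST+\sum_{i\in I_0}\Phi_i(T)=w_0\,c(T),\qquad v(R)=w_0+\sum_{i\notin I_0}w_i.\tag{3}
$$

## 3. Analysis of an extremal distribution

Given $T$, the least cost of item $i$ in $(P)$ is $w_i\psi(x_i^*/T)$, where

$$
\psi(y)=\min_{k\in\mathbb N}c(y/k).
$$

For $a=\sqrt{k(k+1)}$ we have

$$
c\Bigl(\frac yk\Bigr)-c\Bigl(\frac y{k+1}\Bigr)=\frac1{2a}\Bigl(\frac ya-\frac ay\Bigr).
$$

Hence the best frequency changes at $y=\sqrt2,\sqrt6,\sqrt{12},\ldots$. Putting $\sigma(y)=\max\{0,\frac12(y-1/y)\}$, we obtain

$$
\psi(y)=c(y)-\frac1{\sqrt2}\,\sigma\Bigl(\frac y{\sqrt2}\Bigr)-\frac1{\sqrt6}\,\sigma\Bigl(\frac y{\sqrt6}\Bigr)\qquad(0<y\le\sqrt{12}).\tag{4}
$$

Moreover, $\psi(y)\le c(\sqrt{(k+1)/k})$ on $[k,k+1]$. Thus $\psi(y)\to1$ as $y\to\infty$, and

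$$
\psi(y)\le c(\sqrt{3/2})<1.0207\qquad(y\ge2).\tag{5}
$$

Now put $r=1/\sqrt3$, and let $X$ be the smaller root of $X^2-12(1-r)X+6=0$, that is,

$$
X=6+3\sqrt2-2\sqrt3-2\sqrt6=1.87955\ldots.
$$

By the quadratic equation we may define

$$
Q=1-r-\frac X6=\frac1X-(1-r)=\sqrt{\tfrac23}-\tfrac1{\sqrt2}=0.109389\ldots.\tag{6}
$$

Let $\xi=rX=1.08516\ldots$ and $b=X/\sqrt2=1.32904\ldots$. Define the measure $\mu$ on $(1,X]$ by

$$
d\mu(x)=\begin{cases}(1-r)\,dx/x&\text{if }1<x\le\xi,\\ dx/x&\text{if }\xi<x\le X.\end{cases}
$$

Our distribution consists of $\mu$ and an atom of mass $Q$ at $1$. Its total mass is

$$
Q+\tfrac12\ln3+(1-r)\ln\xi=\Lambda=0.693239\ldots,
$$

which is slightly larger than $\ln2$. By (6), its moments are

$$
\begin{aligned}
Q+\int x\,d\mu&=Q-(1-r)+X-r\xi=\frac X2,\\
Q+\int\frac{d\mu}x&=Q+(1-r)+\frac r\xi-\frac1X=\frac1X.
\end{aligned}\tag{7}
$$

Regard the atom as the term $w_0c(T)$ in (3), and $\mu$ as a continuum of further items. The cost at basic cycle time $T$ is then

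$$
F(T)=Q\,c(T)+\int\psi(x/T)\,d\mu(x).
$$

The lower density on $(1,\xi]$ is chosen to cancel the savings that frequency 3 offers to the items near $X$. As a result, $F$ is constant on a whole interval.

**Lemma 1.** *With $z=\sqrt2\,T$,*

$$
\sqrt2\,F(T)=\begin{cases}1+(1-r)(c(z)-1)&\text{if }3/5\le T\le1/\sqrt2,\\ 1&\text{if }1/\sqrt2\le T\le b,\\ c(z/X)&\text{if }T\ge b.\end{cases}
$$

*In particular, $F(T)\ge1/\sqrt2$ for all $T\ge3/5$.*

**Proof.** For $T\ge3/5$ and $x\le X$ we have $x/T<\sqrt{12}$, so (4) applies. By (7),

$$
Q\,c(T)+\int c(x/T)\,d\mu=\frac12\Bigl(\frac X{2T}+\frac TX\Bigr)=\frac{c(z/X)}{\sqrt2}.
$$

Writing $J(z)=\int\sigma(x/z)\,d\mu(x)$, we therefore have

$$
\sqrt2\,F(T)=c(z/X)-J(z)-rJ(\sqrt3\,z).
$$

Let $E(y)=c(\max\{y,1\})-1$. Since $yE'(y)=\sigma(y)$, integration gives

$$
J(z)=E(X/z)-rE(\xi/z)-(1-r)E(1/z).
$$

Because $\sqrt3\,z\ge\frac35\sqrt6>\xi$, the same formula gives $J(\sqrt3\,z)=E(\xi/z)$. The terms containing $\xi$ cancel, and so

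$$
\sqrt2\,F(T)=c(z/X)-E(X/z)+(1-r)E(1/z).
$$

The three cases are $z\le1$, $1\le z\le X$ and $z\ge X$. □

Next we reflect the distribution. Let $\nu$ be the image of $\mu$ together with its atom under the map $x\mapsto T=b/x$. This is a measure of mass $\Lambda$ on $[1/\sqrt2,b]$, and it has density $1/T$ on $(1/\sqrt2,\sqrt{3/2})$.

**Lemma 2.** *We have $\int c(T)\,d\nu(T)=1/\sqrt2$, and*

$$
\int\psi(y/T)\,d\nu(T)\le\frac1{\sqrt2}\qquad\text{for every }y\in[1,2].
$$

**Proof.** By (7), $\int T\,d\nu=b/X$ and $\int d\nu/T=X/(2b)$. Both equal $1/\sqrt2$, which proves the first statement.

For the second, put $t=b/y$ and $z=\sqrt2\,t=X/y$. Then $3/5<t\le b$ and

$$
\int\psi(y/T)\,d\nu(T)=F(t)-Q\bigl(c(t)-\psi(1/t)\bigr).
$$

If $z\ge1$, this is at most $F(t)=1/\sqrt2$. If $z<1$, then Lemma 1 and (4) give

$$
\begin{aligned}
\sqrt2\int\psi(y/T)\,d\nu(T)&\le1+(1-r)(c(z)-1)-Q\,\sigma(1/z)\\
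&=1+\frac{1-z}{2z}\bigl[(1-r)(1-z)-Q(1+z)\bigr].
\end{aligned}
$$

The expression in square brackets is negative, because $1-z\le1-X/2<Q$. □

To pass from distributions to finitely many items, we define for a finite measure $\lambda$ with compact support in $(0,\infty)$

$$
m(\lambda)=\min_{t>0}\int c(x/t)\,d\lambda(x)=\Bigl(\int x\,d\lambda\int\frac{d\lambda}x\Bigr)^{1/2}.\tag{8}
$$

The first expression shows that $m(\lambda)$ is at least the mass of $\lambda$, and that $m(\lambda+\lambda')\ge m(\lambda)+m(\lambda')$. The second shows that $m(\lambda)=2\sinh(d/2)$ if $\lambda$ is $dx/x$ on an interval of logarithmic length $d$.

## 4. The worst-case gap

### 4.1. A rounding procedure

Lemma 2 leads to the following procedure.

1. Solve $(R)$ and rescale time so that $T(R)=1$. Set $k_i=1$ for $i\in I_0$.
2. For $i\notin I_0$ write $x_i^*=2^{p_i}y_i$, with $p_i\ge0$ an integer and $1\le y_i<2$. For $T\in[1/\sqrt2,b]$ set
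$$
k_i=2^{p_i}\cdot\begin{cases}1&\text{if }y_i\le\sqrt2\,T,\\ 2&\text{if }\sqrt2\,T<y_i\le\sqrt6\,T,\\ 3&\text{if }y_i>\sqrt6\,T.\end{cases}
$$
3. Sort the breakpoints $y_i/\sqrt2$ and $y_i/\sqrt6$. They divide $[1/\sqrt2,b]$ into at most $2n-1$ intervals, on each of which the frequency vector is constant.
4. Write the cost in $(P)$ of the $j$th vector as $A_j/T+B_jT$. Return a vector that minimises $2\sqrt{A_jB_j}$, with basic cycle time $\sqrt{A_j/B_j}$.

Each change of a frequency alters $A_j$ and $B_j$ in one term. The procedure therefore takes $O(n\log n)$ operations, counting square roots and integer parts of logarithms as single operations.

**Lemma 3.** *The returned solution has cost $V\le(\rho-0.01/n^2)\,v(R)$.*

**Proof.** Since $y_i/T<\sqrt{12}$, the vector assigned to $T$ in Step 2 costs

$$
U(T)=w_0\,c(T)+\sum_{i\notin I_0}w_i\,\psi(y_i/T)\tag{9}
$$

at basic cycle time $T$. By Lemma 2 and (3), $\int U\,d\nu\le v(R)/\sqrt2$.

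Let $\nu_j$ be the restriction of $\nu$ to the $j$th interval. The inequality of arithmetic and geometric means gives

$$
\int U\,d\nu_j=A_j\int\frac{d\nu_j}T+B_j\int T\,d\nu_j\ge2\sqrt{A_jB_j}\;m(\nu_j)\ge V\,m(\nu_j).
$$

Summing over $j$ yields

$$
V\sum_jm(\nu_j)\le\frac{v(R)}{\sqrt2}.\tag{10}
$$

As $\sum_jm(\nu_j)\ge\Lambda$, this already proves $V\le\rho\,v(R)$.

For the refinement, note that the two breakpoints of an item differ by a factor $\sqrt3$. At most one of them lies in the open interval $(1/\sqrt2,\sqrt{3/2})$. Since $I_0$ is nonempty, this interval is cut into at most $n$ pieces, whose logarithmic lengths $d_j$ sum to $\frac12\ln3$. Superadditivity of $m$, the inequality $2\sinh(d/2)\ge d+d^3/24$ and convexity now give

$$
\sum_jm(\nu_j)\ge\Lambda+\sum_j\frac{d_j^3}{24}\ge\Lambda+\frac{(\frac12\ln3)^3}{24n^2}\ge\Lambda+\varepsilon,
$$

where $\varepsilon=0.0069/n^2$. By (10),

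$$
\frac V{v(R)}\le\rho-\frac{\rho\,\varepsilon}{\Lambda+\varepsilon}\le\rho-\frac{0.01}{n^2}.\qquad\square
$$

### 4.2. Instances with a large gap

Take a number $q>0$, a finite measure $\lambda$ on $(1,X]$, and a partition of $(1,X]$ into intervals $C_2,\dots,C_n$ of positive measure. Define an instance by $S=q/2$, $s_1=0$, $h_1D_1=q$ and

$$
s_i=\frac12\int_{C_i}x\,d\lambda,\qquad h_iD_i=\int_{C_i}\frac{d\lambda}x\qquad(i\ge2).\tag{11}
$$

For $i\ge2$ we then have $\Phi_i(t)=\int_{C_i}c(x/t)\,d\lambda$ and $x_i^*>1$. Also $S/T+\Phi_1(T)=q\,c(T)$. Hence $T=1$ solves $(R)$, and

$$
v(R)=q+\sum_{i=2}^nm(\lambda|_{C_i}).\tag{12}
$$

The value $s_1=0$ is only a convenience. Replacing it by $\eta>0$ makes no policy cheaper and raises $v(R)$ by at most $\eta$. The lower bounds on suprema obtained below therefore hold for strictly positive data.

A stationary policy may use cycle times that are not multiples of the shortest one. The next lemma shows that on our instances this cannot bring the cost below $1/\sqrt2$.

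**Lemma 4.** *Suppose that*

$$
q\ge Q,\qquad q+\lambda((1,X])\ge\ln2,\qquad\lambda((6/5,X])\le4.2\,q,
$$

*and that*

$$
F_\lambda(T):=q\,c(T)+\int\psi(x/T)\,d\lambda(x)\ge\frac1{\sqrt2}\qquad\text{for all }T\ge3/5.\tag{13}
$$

*Then the instance above has $v(P_s)\ge1/\sqrt2$.*

**Proof.** Consider a stationary policy. Let $\mathcal T$ be its set of cycle times and let $\tau=\min\mathcal T$. Its cost is at least

$$
q\,\frac{f+\tau}2+\int\min_{t\in\mathcal T}c(x/t)\,d\lambda(x).\tag{14}
$$

The integrand is at least 1, and $\frac2{15}Q>0.0145>1/\sqrt2-\ln2$. So (14) exceeds $1/\sqrt2$ whenever

$$
\frac{f+\tau}2\ge\frac{17}{15}.\tag{15}
$$

We will use the following bound on $f$. For $t\in\mathcal T$, let $j$ be the smallest positive integer for which $jt/\tau$ is an integer, with $j=\infty$ if there is none. An item with cycle time $t$ shares at most a fraction $1/j$ of its ordering moments with a given item of cycle time $\tau$. Hence

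$$
f\ge\frac1\tau+\Bigl(1-\frac1j\Bigr)\frac1t.\tag{16}
$$

*Case 1: $\tau\le3/5$.* Then $(f+\tau)/2\ge c(\tau)\ge c(3/5)=17/15$, so (15) holds.

*Case 2: some $t\in\mathcal T$ lies in $(\tau,2\tau)$.* Either $t=3\tau/2$ and $j=2$, or $j\ge3$. In both situations (16) gives $f\ge4/(3\tau)$. Thus $(f+\tau)/2\ge2/\sqrt3>17/15$, and (15) holds again.

In the remaining cases $\tau>3/5$ and $\mathcal T\subset\{\tau\}\cup[2\tau,\infty)$. Let $M$ be the smallest multiple of $\tau$ with $M\ge X$.

*Case 3: all elements of $\mathcal T$ below $M$ are multiples of $\tau$.* For $x\le X$ and $t\ge M$ we have $c(x/t)\ge c(x/M)$. The integrand in (14) is therefore at least $\psi(x/\tau)$, and the cost is at least $F_\lambda(\tau)$.

*Case 4: some $t\in\mathcal T$ below $M$ is not a multiple of $\tau$.* Then $2\tau<t<M$. This forces $2\tau<X$, and so $t<X+\tau<3X/2$. By (16) with $j\ge2$, the first term in (14) is at least $q\,c(\tau)+q/(6X)$.

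For $x\le2\tau$ the integrand is at least $\psi(x/\tau)$, because no cycle time beyond $2\tau$ is better than $2\tau$. For $x>2\tau$ it is at least 1, which by (5) exceeds $\psi(x/\tau)-0.0207$. Since $2\tau>6/5$, the latter values of $x$ have measure at most $4.2\,q$. The cost is therefore at least

$$
F_\lambda(\tau)+q\Bigl(\frac1{6X}-4.2\cdot0.0207\Bigr)\ge F_\lambda(\tau),
$$

as $1/(6X)>0.088$.

In Cases 3 and 4 the conclusion follows from (13). □

**Proof of Theorem 1.** The upper bound is Lemma 3, and the middle inequalities follow from (2).

For the lower bound take $q=Q$ and $\lambda=\mu$, and divide $(1,X]$ into $n-1$ intervals of equal logarithmic length $d=(\ln X)/(n-1)$. We have $\Lambda>\ln2$ and

$$
\mu((6/5,X])=\ln(5X/6)<0.45<4.2\,Q.
$$

Lemma 1 supplies (13), so Lemma 4 gives $v(P_s)\ge1/\sqrt2$.

Choosing $t$ in (8) to be the geometric midpoint of $C_i$ gives $m(\mu|_{C_i})\le\mu(C_i)\cosh(d/2)$. Thus $v(R)\le\Lambda\cosh(d/2)$ by (12). Since $\ln X<0.6311$,

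$$
\frac{v(P_s)}{v(R)}\ge\frac\rho{\cosh(d/2)}\ge\rho\Bigl(1-\frac{d^2}8\Bigr)\ge\rho-\frac{0.051}{(n-1)^2}.\qquad\square
$$

### 4.3. At most five items

For few items, power-of-two policies already give the best possible guarantee. Put

$$
\pi_n=\frac1{2\sqrt2\,n\sinh\bigl(\frac{\ln2}{2n}\bigr)}.
$$

The upper bound in the next theorem is Roundy's averaging argument [7] with the breakpoints counted. What we add is its sharpness against all stationary policies.

**Theorem 2.** *For $2\le n\le5$ we have $\rho_n(P)=\rho_n(P_c)=\rho_n(P_s)=\pi_n$.*

**Proof.** For $T\in[1/\sqrt2,\sqrt2]$, give the items in $I_0$ frequency 1. Give every other item a frequency $2^p$, with $p\ge0$, for which $x_i^*/(2^pT)\in[1/\sqrt2,\sqrt2]$. Under the measure $dT/T$ this ratio has the same distribution as $T$, and

$$
\int_{1/\sqrt2}^{\sqrt2}c(T)\,\frac{dT}T=\frac1{\sqrt2}.
$$

So the derivation of (10) applies to these policies, with $dT/T$ in place of $\nu$. Each item outside $I_0$ has at most one interior breakpoint, which gives at most $n$ intervals. By convexity of $\sinh$, the sum in (10) is at least $2n\sinh(\frac{\ln2}{2n})$. Hence $\rho_n(P)\le\pi_n$.

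Conversely, let $q=2\sinh(\frac{\ln2}{2n})$. Let $\lambda$ have an atom of mass $q$ at each of the points $2^{j/n}$, $j=1,\dots,n-1$, and form one item from each atom. Then $v(R)=nq\ge\ln2$. For $n\le5$ the atoms lie in $(1,X]$, their total mass is at most $4q$, and $q\ge(\ln2)/5>Q$. Condition (13) is verified in the appendix. Lemma 4 now gives

$$
\frac{v(P_s)}{v(R)}\ge\frac1{\sqrt2\,nq}=\pi_n.\qquad\square
$$

## 5. The cost of Goyal's lower bound

As described in Section 4.2 of [14], Goyal [2] restricts the basic cycle time to the interval $[\min_ix_i^*,\,T(P_1)]$, where

$$
T(P_1)^2=\frac{2\bigl(S+\sum_is_i\bigr)}{\sum_ih_iD_i}.
$$

Let $v(G)$ be the optimal value of $(P)$ under this restriction.

One may try to repair the restriction by reoptimising. For each $T$ in the interval, take the optimal frequencies, breaking ties towards the smaller value as in Lemma 1 of [14]. Then choose the best basic cycle time for these frequencies, without restriction. Let $v(G')\le v(G)$ be the least cost obtained. This repair does not improve the worst case.

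Put $\alpha=3-2\sqrt2$ and $\Gamma=\frac12\ln2+2\alpha$.

**Theorem 3.** *Over all instances, both $v(G)/v(P)$ and $v(G')/v(P)$ have supremum*

$$
\gamma=\frac1{\sqrt2\,\Gamma}=1.025209\ldots.
$$

**Proof.** We first show that $v(G)\le\gamma\,v(R)$. Let $T(R)=1$. Let $\nu'$ be the measure $dT/T$ on $[1,\sqrt2]$ with an atom of mass $\alpha$ added at each end point. Its mass is $\Gamma$, and

$$
\int c(y/T)\,d\nu'(T)=\frac12\Bigl((2-\sqrt2)\,y+\frac{2\sqrt2-2}y\Bigr).\tag{17}
$$

This convex function of $y$ equals $1/\sqrt2$ at $y=1$ and at $y=\sqrt2$, so it is at most $1/\sqrt2$ in between.

For $y=\sqrt2\,u$ with $1\le u\le\sqrt2$, expression (17) equals $(c(u)+\alpha\sigma(u))/\sqrt2$, while

$$
\int\sigma(u/T)\,d\nu'(T)=c(u)-1+\alpha\sigma(u).
$$

By (4), $\int\psi(y/T)\,d\nu'=1/\sqrt2$ for these $y$. Thus $\nu'$ has both properties stated in Lemma 2.

It follows that the cost (9) is at most $\gamma\,v(R)$ for some $T\in[1,\sqrt2]$. This $T$ exceeds $\min_ix_i^*$. If it also exceeds $T(P_1)$, we replace it by $T(P_1)$ and keep the frequencies. This does not raise the cost. Indeed, every frequency vector has cost $A/T+BT$ with $A\le S+\sum_is_i$ and $B\ge\frac12\sum_ih_iD_i$, and this is increasing for $T\ge T(P_1)$. Hence

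$$
v(G')\le v(G)\le\gamma\,v(R)\le\gamma\,v(P).
$$

For the lower bound, take two items with $w_i=\alpha$, one with $x_i^*=1$ and one with $x_i^*=\sqrt2$. Divide $(\sqrt2,2]$ into $N$ intervals of equal logarithmic length, and form an item from each by (11) with $d\lambda=dx/x$. Goyal's interval then starts at 1.

For $T\ge1$ the chosen frequency is 1 if $x_i^*\le\sqrt2\,T$, and 2 otherwise. So the items with frequency 2 are exactly those formed from $(z,2]$, for some division point $z\in[\sqrt2,2]$. At any basic cycle time $t$, the item costs for these frequencies sum to $A/t+Bt$, where

$$
\begin{aligned}
2A&=\alpha(1+\sqrt2)+(z-\sqrt2)+\frac{2-z}2=\frac z2,\\
2B&=\alpha\Bigl(1+\frac1{\sqrt2}\Bigr)+\Bigl(\frac1{\sqrt2}-\frac1z\Bigr)+2\Bigl(\frac1z-\frac12\Bigr)=\frac1z.
\end{aligned}
$$

Therefore $v(G')\ge2\sqrt{AB}=1/\sqrt2$ for every $S>0$.

On the other hand, the choice $T=\sqrt S$ shows that $v(P)\to\sum_iw_i$ as $S\to0$, because $\psi(y)\to1$ as $y\to\infty$. Finally,

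$$
\sum_iw_i=2\alpha+2N\sinh\Bigl(\frac{\ln2}{4N}\Bigr)\longrightarrow\Gamma\qquad(N\to\infty).
$$

So $v(G')/v(P)$ comes arbitrarily close to $\gamma$. □

## 6. Numerical values

By Theorem 2, the worst-case gaps for $n=2,3,4,5$ are 1.505%, 1.787%, 1.886% and 1.932%, to three decimals. Table 1 evaluates Theorem 1 for the other problem sizes used in [14]. All these figures apply to each of $(P)$, $(P_c)$ and $(P_s)$.

**Table 1.** Bounds on the worst-case gap in per cent, rounded outwards

| $n$ | 10 | 15 | 20 | 25 | 30 |
|---|---|---|---|---|---|
| Lower bound | 1.937 | 1.974 | 1.986 | 1.991 | 1.994 |
| Upper bound | 1.991 | 1.996 | 1.998 | 1.999 | 2.000 |

The largest gap observed in [14], 1.611%, can thus be exceeded with only three items.

## 7. Conclusions

Both $v(P)$ and $v(P_c)$ exceed $v(R)$ by a worst-case factor of exactly $\rho=1.020003\ldots$. A sorting procedure that uses only the frequencies $2^p$ and $3\cdot2^p$ achieves this guarantee. It cannot be improved by global optimisation, by the correction for empty replenishments, or by allowing arbitrary constant cycle times. Any better general guarantee for such policies must therefore rest on a stronger lower bound than $v(R)$. Restricting the search to Goyal's interval costs about 2.52% in the worst case.

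Our lower bounds concern policies that order each item in equal lots. When lot sizes may vary over time, the worst-case ratio to $v(R)$ is at most $\rho$ by Lemma 3, but we have not determined its value.

## Appendix A. Verification of (13) for at most five items

Take $q$ and $\lambda$ as in the proof of Theorem 2, and let $T\ge3/5$. Put $k_0=1$. For $1\le j\le n-1$, let $k_j$ be the smallest frequency attaining $\psi(2^{j/n}/T)$. Then $k_0\le k_1\le\dots\le k_{n-1}\le3$. With $u_j=2^{j/n}/k_j$, formula (8) gives

$$
F_\lambda(T)=q\sum_{j=0}^{n-1}c(u_j/T)\ge q\sqrt W,\qquad W=\sum_{j=0}^{n-1}u_j\sum_{j=0}^{n-1}\frac1{u_j}.
$$

If no $k_j$ equals 3, then the $u_j$, suitably ordered, form a geometric progression with ratio $2^{1/n}$. Hence

$$
\sqrt W=\frac{\sinh(\frac{\ln2}2)}{\sinh(\frac{\ln2}{2n})},\qquad\text{and so}\qquad q\sqrt W=\frac1{\sqrt2}.
$$

Now suppose that some $k_j$ equals 3. Every such $j$ satisfies $2^{j/n}>\sqrt6\,T>1.46$. Since $2^{(j-1)/n}\le2^{3/5}<\sqrt3$, we also have $2^{1/n}>\sqrt2\,T$, and so $k_1\ge2$. Only four vectors remain:

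| $n$ | $(k_0,\dots,k_{n-1})$ | $W$ |
|---|---|---|
| 3 | $(1,2,3)$ | $9.666\ldots$ |
| 4 | $(1,2,2,3)$ | $16.829\ldots$ |
| 5 | $(1,2,2,2,3)$ | $26.075\ldots$ |
| 5 | $(1,2,2,3,3)$ | $26.421\ldots$ |

In each case $W>1.042\,n^2$. Since $nq\ge\ln2$, we obtain $q\sqrt W>\sqrt{1.042}\,\ln2>1/\sqrt2$. This proves (13).
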